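\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\RB}{\mathrm{RBPT}}
\newcommand{\ST}{\mathrm{STFR}}

\title{A short proof of the misspecification theorem\\ for the Rao-Blackwellized Predictor Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional independence (CI) is often tested by comparing the losses of two fitted predictors on held-out data. Maia Polo, Sun and Banerjee introduced one such procedure, the Rao-Blackwellized Predictor Test (RBPT), and found its asymptotic rejection probability, uniformly over distributions, when the fitted models converge to the wrong targets. We give a short proof of their theorem that invokes no limit theorem. The test is treated as a perturbation of an ordinary $t$-test on bounded variables that do not depend on the training data, and one $L^1$ estimate controls both its numerator and its denominator. The argument needs fewer hypotheses, identifies the limiting variance, and bounds the error at every sample size. With one truncation, it also proves their theorem on the Significance Test of Feature Relevance (STFR).
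\end{abstract}

\section{Introduction}

Deciding whether $X$ carries information about $Y$ beyond what is already in $Z$ is a basic step in causal discovery and variable selection. Regression-based CI tests hand most of this task to supervised learning. Their behavior therefore depends on what the learner converges to, which need not be the Bayes predictor.

Maia Polo, Sun and Banerjee \cite{msb} quantified this dependence. Their main theorem expresses the rejection probability of the RBPT through the difference of two quantities: (i) the cost of misspecifying the law of $X$ given $Z$ and (ii) a Jensen gap. The test keeps its asymptotic level whenever the first is at most the second. Their proof follows a nearly worst-case sequence of distributions and splits the statistic into five terms. It verifies the hypotheses of a conditional law of large numbers for two triangular arrays, and those of a conditional central limit theorem for a third. It then compares three standard deviations and concludes with the theorems of Slutsky and P\'olya. In this note, we replace that argument with one elementary inequality.

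Our contributions are the following:
\begin{itemize}
\item We prove a finite-sample bound for the power of a $t$-test whose observations are close in $L^1$ to bounded ones (Lemma~\ref{lem}). The proof uses the triangle inequality, a variance computation, and Taylor's formula.
\item We deduce the RBPT theorem at full strength, with an error bound (Theorem~\ref{thm:rbpt}). The entire proof consists of Appendices~\ref{app:lem} and~\ref{app:rbpt}. The same lemma yields the other theorem in the main text of \cite{msb}, on the STFR, under its original hypotheses (Theorem~\ref{thm:stfr}).
\end{itemize}

\section{Preliminaries}

\textbf{Conditional independence testing.}
The law $P$ of a triple $(X,Y,Z)$ of random vectors belongs to a family $\cP$, and the null hypothesis is $H_0:X\indep Y\mid Z$. We observe $n+m$ independent copies of the triple. The first $n$ form the test set and the remaining $m$ form the training set. Models fitted on the training set turn the $i$th test point into a real score $T_i$, so the scores are i.i.d.\ given the training set.

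For $t\in\reals^n$, let $\bar t\triangleq\frac1n\sum_i t_i$ and $s(t)\triangleq[\frac1n\sum_i(t_i-\bar t)^2]^{1/2}$. Fix $\alpha\in(0,1)$ and put $\tau_\alpha\triangleq\Phi^{-1}(1-\alpha)$, with $\Phi$ the standard normal distribution function. Both tests below apply the rule
\[
\varphi_\alpha(t)\triangleq\ones\{\sqrt n\,\bar t/s(t)\ge\tau_\alpha\}
\]
to $T=(T_1,\dots,T_n)$. Our results hold whatever decision is taken when $s(t)=0$.

\medskip\noindent
\textbf{Misspecified inductive biases.}
Hats mark fitted models, which depend on $m$, and stars mark their limits, which depend on $P$. We suppress both indices. No limit is assumed to equal a Bayes predictor or a true conditional law.

\medskip\noindent
\textbf{Notation.}
The symbols $\Ex_m$ and $\Var_m$ denote the mean and variance under $P$ given the training set. The letter $C$ denotes a constant, at least $1$, that depends only on $\alpha$ and may change between occurrences. We write $\xi_m=o_\cP(1)$ if $\sup_P\Prob_P(|\xi_m|>\eta)\to0$ for all $\eta>0$, and $\xi_m=\cO_\cP(c_m)$ if $\sup_{m,P}\Prob_P(|\xi_m|>Kc_m)\to0$ as $K\to\infty$. When $|\xi_m|\le1$ we have $\Ex_P|\xi_m|\le\eta+\Prob_P(|\xi_m|>\eta)$, so
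\begin{equation}\label{eq:average}
|\xi_m|\le1\ \text{ and }\ \xi_m=o_\cP(1)\quad\Longrightarrow\quad\sup_{P\in\cP}\Ex_P|\xi_m|\to0 .
\end{equation}

\medskip\noindent
\textbf{Related work.}
The two asymptotic formulas proved here are due to \cite{msb}, whose STFR result extends one of Dai, Shen and Pan \cite{dai}. We know of no proof of the RBPT theorem other than the original. Related procedures are analyzed with (i) uniform or conditional limit theorems \cite{shah,pcm,niu} or (ii) Berry--Esseen bounds for nonlinear statistics \cite{pinelis}, as in the floodgate method \cite{floodgate}. For the ordinary $t$-test, uniform behavior is studied in \cite{romano} and sharp rates are given in \cite{bentkus,pinelis}. None of these results is used below.

The ingredients of our proof have earlier sources. Comparing a test with an oracle version is a standard device. The nearest instance is the analysis of the tower PCM test \cite{tpcm}, which also averages a predictor over an estimated conditional law, although its oracle still depends on the training set. The normal approximation in Lemma~\ref{lem} is Lindeberg's replacement argument \cite{lindeberg}; see \cite{chin} for a modern account. Truncation and the Lipschitz property of $s$ are classical. From \cite{msb} we keep the step of clearing the denominator, as well as the total variation and Cauchy--Schwarz estimates in \eqref{eq:delta}. There, those estimates serve only to bound the bias of the scores. Our observation is that they bound the $L^1$ distance to a fixed bounded score, and that this distance accounts for the whole effect of training.

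\section{Regression-based tests as perturbed $t$-tests}

Changing one entry of $t$ by an amount $d$ moves each of $\sqrt n\,\bar t$ and $s(t)$ by at most $|d|/\sqrt n$. Hence the scores may be replaced by any others within $L^1$ distance $o(n^{-1/2})$. The next lemma makes this precise.

\begin{lemma}\label{lem}
Let $(T_i,U_i)$, $1\le i\le n$, be i.i.d.\ pairs of real random variables. Suppose that $|U_1|\le B$ almost surely and that $U_1$ has mean $\mu$ and variance $\sigma^2>0$. Then
\begin{equation}\label{eq:lem}
\Big|\Ex\varphi_\alpha(T)-\Phi\Big(\frac{\sqrt n\,\mu}{\sigma}-\tau_\alpha\Big)\Big|\le Cr^{1/4},
\qquad r\triangleq\frac1\sigma\Big(\sqrt n\,\Ex|T_1-U_1|+\frac B{\sqrt n}\Big).
\end{equation}
\end{lemma}

Since $C$ does not depend on the distribution, the lemma can be applied given the training set, and uniformity in $P$ needs no separate argument. For each test, it only remains to choose $U$.

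\subsection{Significance Test of Feature Relevance (STFR)}

The STFR \cite{dai} fits predictors $\hat g_1(x,z)$ and $\hat g_2(z)$ of $Y$. For a loss $\ell$ and independent noise variables $\varepsilon_i\sim N(0,\rho^2)$, it is the test $\varphi_\alpha^{\ST}\triangleq\varphi_\alpha(T)$ with
\[
T_i\triangleq\ell(\hat g_2(Z_i),Y_i)-\ell(\hat g_1(X_i,Z_i),Y_i)+\varepsilon_i .
\]
In our notation, the hypotheses of \cite{msb} read as follows.

\begin{assumption}\label{as:mean}
For some functions $g_1^*,g_2^*$ and some $\gamma>0$, we have $\Ex_mT_1-\Omega_P^{\ST}=\cO_\cP(m^{-\gamma})$, where $\Omega_P^{\ST}\triangleq\Ex_P[\ell(g_2^*(Z),Y)]-\Ex_P[\ell(g_1^*(X,Z),Y)]$.
\end{assumption}

\begin{assumption}\label{as:moment}
For some $k>0$, we have $K_m\triangleq\Ex_m|T_1|^{2+k}=\cO_\cP(1)$.
\end{assumption}

\begin{assumption}\label{as:var}
We have $\Var_mT_1-\sigma_P^2=o_\cP(1)$ for constants $\sigma_P$ with $\sigma_0\triangleq\inf_{P\in\cP}\sigma_P>0$.
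\end{assumption}

\begin{theorem}[{\cite[Section 3]{msb}}]\label{thm:stfr}
Let $n=n(m)\to\infty$ with $n=o(m^{2\gamma})$. Under Assumptions \ref{as:mean}--\ref{as:var},
\begin{equation}\label{eq:stfr}
\sup_{P\in\cP}\Big|\Ex_P[\varphi_\alpha^{\ST}]-1+\Phi\Big(\tau_\alpha-\frac{\sqrt n}{\sigma_P}\,\Omega_P^{\ST}\Big)\Big|\to0 .
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{app:stfr}, takes $U_i$ to be a truncation of $T_i$.

\section{The Rao-Blackwellized Predictor Test}

The RBPT fits (i) a predictor $\hat g(x,z)$ of $Y$ and (ii) an estimate $\hat Q_{X\mid Z}$ of $P_{X\mid Z}$, and then asks whether averaging $x$ out of $\hat g$ increases the loss. It is the test $\varphi_\alpha^{\RB}\triangleq\varphi_\alpha(T)$ with
\begin{equation}\label{eq:scores}
\hat h(z)\triangleq\int\hat g(x,z)\,d\hat Q_{X\mid Z=z}(x),\qquad
T_i\triangleq\ell(\hat h(Z_i),Y_i)-\ell(\hat g(X_i,Z_i),Y_i).
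\end{equation}
As in \cite{msb}, all predictions, including averaged and limiting ones, are understood to be admissible first arguments of $\ell$. The next three assumptions come from that paper. The first says how fast the models converge.\footnote{The corresponding display in \cite{msb} prints the argument of the predictors as $Z$. They are functions of $(X,Z)$, and the proof there uses the assumption in the form given here.}

\begin{assumption}\label{as:rate}
For some function $g^*$, conditional law $Q^*_{X\mid Z}$, and $\gamma>0$,
\[
a_m^2\triangleq\Ex_m\norm{\hat g(X,Z)-g^*(X,Z)}_2^2=\cO_\cP(m^{-\gamma}),\qquad
b_m\triangleq\Ex_m\TV(\hat Q_{X\mid Z},Q^*_{X\mid Z})=\cO_\cP(m^{-\gamma}).
\]
\end{assumption}

The second limits how far $Q^*_{X\mid Z}$ can be from the truth.

\begin{assumption}\label{as:chi}
The density $w(\cdot,Z)\triangleq dQ^*_{X\mid Z}/dP_{X\mid Z}$ exists almost surely, and there is $R\in[1,\infty)$ such that, for all $P\in\cP$,
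\[
\Ex_P[w(X,Z)^2]=1+\Ex_P\big[\chi^2(Q^*_{X\mid Z}\,\|\,P_{X\mid Z})\big]\le R^2 .
\]
\end{assumption}

The third concerns the model class and the loss.

\begin{assumption}\label{as:lip}
There are finite constants $M$ and $L$ such that $\norm{\hat g(x,z)}_1\le M$ for all $m,x,z$, and $|\ell(\hat y,y)-\ell(\hat y',y)|\le L\norm{\hat y-\hat y'}_2$ for all $\hat y,\hat y',y$.
\end{assumption}

Put $h^*(z)\triangleq\int g^*(x,z)\,dQ^*_{X\mid Z=z}(x)$ and $h^\circ(z)\triangleq\int g^*(x,z)\,dP_{X\mid Z=z}(x)$. The quantity that governs the test is $\Omega_P^{\RB}\triangleq\Omega_{P,1}^{\RB}-\Omega_{P,2}^{\RB}$, where
\[
\Omega_{P,1}^{\RB}\triangleq\Ex_P[\ell(h^*(Z),Y)-\ell(h^\circ(Z),Y)],\qquad
\Omega_{P,2}^{\RB}\triangleq\Ex_P[\ell(g^*(X,Z),Y)-\ell(h^\circ(Z),Y)].
\]
We compare $T_i$ with the score of the limiting models,
\begin{equation}\label{eq:oracle}
U_i\triangleq\ell(h^*(Z_i),Y_i)-\ell(g^*(X_i,Z_i),Y_i).
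\end{equation}

\begin{theorem}\label{thm:rbpt}
Let $n=n(m)\to\infty$ with $n=o(m^{\gamma})$. Under Assumptions \ref{as:rate}--\ref{as:lip}, and Assumption \ref{as:var} for the scores \eqref{eq:scores},
\begin{equation}\label{eq:rbpt}
\sup_{P\in\cP}\Big|\Ex_P[\varphi_\alpha^{\RB}]-1+\Phi\Big(\tau_\alpha-\frac{\sqrt n}{\sigma_P}\,\Omega_P^{\RB}\Big)\Big|\to0 .
\end{equation}
Moreover, $\sigma_P^2=\Var_PU_1$, and for all $P$, $n$ and $m$ the absolute value in \eqref{eq:rbpt} is at most
\begin{equation}\label{eq:finite}
C\,\Ex_P\big[\min\{1,r_m\}^{1/4}\big],\qquad
r_m\triangleq\frac L{\sigma_P}\Big(\sqrt n\,\big[(1+R)a_m+2Mb_m\big]+\frac{2M}{\sqrt n}\Big).
\end{equation}
\end{theorem}

Statement \eqref{eq:rbpt} is the theorem of \cite[Section 4]{msb}. It covers null and alternative distributions alike, with no restriction on the size of $\sqrt n\,\Omega_P^{\RB}$. We close the section with two remarks.

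\medskip\noindent
\textbf{On the hypotheses.}
The original statement also imposes Assumption~\ref{as:moment} and a common dominating measure for $\hat Q_{X\mid Z}$ and $Q^*_{X\mid Z}$. We use neither. The proof also shows that, given the other hypotheses, Assumption~\ref{as:var} amounts to $\inf_P\Var_PU_1>0$, a condition on the limiting models alone.

\medskip\noindent
\textbf{On the rates.}
The bound \eqref{eq:finite} tends to zero uniformly as soon as $n\to\infty$ and $\sqrt n(a_m+b_m)=o_\cP(1)$. In particular, the rate for $b_m$ in Assumption~\ref{as:rate} can be relaxed to $m^{-\gamma/2}$ with no change to the proof.

\section{Conclusion}

Under the hypotheses of \cite{msb}, the RBPT scores lie within $L^1$ distance $o_\cP(n^{-1/2})$ of bounded i.i.d.\ variables that do not involve the training set. A $t$-test is insensitive to a perturbation of that size, and the theorem follows.

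\medskip\noindent
\textbf{Limitations and future work.}
We note three limitations: (i) the exponent $1/4$ comes from the simplest smoothing argument and is not claimed to be optimal; (ii) like the original theorem, ours excludes a vanishing limiting variance; and (iii) we do not treat the results on the GCM and RESIT tests in the appendix of \cite{msb}. Lemma~\ref{lem} does not depend on how $\hat h$ is built, so it may also be useful for the variant RBPT2, in which $\hat h$ comes from a second regression.

\appendix
\section{Technical proofs}

\subsection{The perturbed $t$-test}\label{app:lem}

\textbf{Lemma \ref{lem}.} \emph{If the pairs $(T_i,U_i)$ are i.i.d., $|U_1|\le B$, and $U_1$ has mean $\mu$ and variance $\sigma^2>0$, then \eqref{eq:lem} holds.}

\begin{proof}
Rescale so that $\sigma=1$, which forces $B\ge1$. We may assume $r\le1$. Put $V_i\triangleq U_i-\mu$ and $c\triangleq\sqrt n\,\mu-\tau_\alpha$, and let
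\[
F\triangleq\sqrt n\,\bar T-\tau_\alpha s(T),\qquad
G\triangleq\sqrt n\,\bar U-\tau_\alpha=c+\frac1{\sqrt n}\sum_{i=1}^nV_i .
\]
Since $|V_1|\le2B$ and $\Ex V_1^2=1$, we have $\Ex|V_1|^3\le2B$ and $\Ex V_1^4\le4B^2$.

\smallskip
\emph{From $F$ to $G$.} Centering a vector is an orthogonal projection, so $|s(T)-s(U)|\le\norm{T-U}_2/\sqrt n$. Thus $|s(T)-s(U)|$ and $\sqrt n\,|\bar T-\bar U|$ are both at most $\norm{T-U}_1/\sqrt n$, whose mean is at most $r$. Also $s(U)^2-1=\frac1n\sum_i(V_i^2-1)-(\bar V)^2$, so Cauchy--Schwarz gives
\[
\Ex|s(U)-1|\le\Ex|s(U)^2-1|\le\frac{2B}{\sqrt n}+\frac1n\le3r .
\]
Hence $\Ex|s(T)-1|\le4r$ and $\Ex|F-G|\le Cr$. In particular, $\Prob(s(T)=0)\le4r$. Outside that event $\varphi_\alpha(T)=\ones\{F\ge0\}$, so it suffices to show that $|\Prob(F\ge0)-\Phi(c)|\le Cr^{1/4}$.

\smallskip
\emph{From $G$ to a normal variable.} Fix a smooth $\psi:\reals\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. With $\eta\triangleq r^{1/4}$,
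\begin{equation}\label{eq:sandwich}
\psi(x/\eta)\le\ones\{x\ge0\}\le\psi(1+x/\eta).
\end{equation}
Let $f$ be either of the two outer functions. It agrees with the indicator outside an interval of length $\eta$, and it satisfies $|f'|\le C/\eta$ and $|f'''|\le C/\eta^3$.

Take i.i.d.\ standard normal variables $N_1,\dots,N_n$ independent of the data, and put $W_i\triangleq c+n^{-1/2}(\sum_{j<i}V_j+\sum_{j>i}N_j)$. The variables $V_i$ and $N_i$ are independent of $W_i$ and share their first two moments. Taylor's formula at $W_i$ therefore gives
\[
\Big|\Ex f\Big(W_i+\frac{V_i}{\sqrt n}\Big)-\Ex f\Big(W_i+\frac{N_i}{\sqrt n}\Big)\Big|
\le\frac{C\,(\Ex|V_i|^3+\Ex|N_i|^3)}{\eta^3n^{3/2}}\le\frac{Cr}{\eta^3n}.
\]
The differences on the left telescope to $\Ex f(G)-\Ex f(c+N_1)$. Passing from $F$ to $G$, then to $c+N_1$, and then from $f$ to the indicator, we obtain
\[
|\Ex f(F)-\Phi(c)|\le\frac{Cr}{\eta}+\frac{Cr}{\eta^3}+\eta\le Cr^{1/4}.
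\]
By \eqref{eq:sandwich}, the same bound holds with $\Prob(F\ge0)$ in place of $\Ex f(F)$.
\end{proof}

\subsection{STFR}\label{app:stfr}

\textbf{Theorem \ref{thm:stfr}.} \emph{Under Assumptions \ref{as:mean}--\ref{as:var}, if $n\to\infty$ and $n=o(m^{2\gamma})$, then \eqref{eq:stfr} holds.}

\begin{proof}
Let $B\triangleq n^{1/(2+k)}$ and $U_i\triangleq T_i\ones\{|T_i|\le B\}$. Then $B\to\infty$ and $B/\sqrt n\to0$, so Assumption~\ref{as:moment} gives
\[
\sqrt n\,\Ex_m|T_1-U_1|\le\frac{\sqrt n\,K_m}{B^{1+k}}=\frac{K_mB}{\sqrt n}=o_\cP(1),\qquad
\Ex_m(T_1-U_1)^2\le\frac{K_m}{B^k}=o_\cP(1).
\]
Let $\mu_m$ and $v_m$ be the mean and standard deviation of $U_1$ given the training set. The first bound, Assumption~\ref{as:mean}, and $n=o(m^{2\gamma})$ give $\sqrt n(\mu_m-\Omega_P^{\ST})=o_\cP(1)$. The second bound, the triangle inequality in $L^2$, and Assumption~\ref{as:var} give $v_m-\sigma_P=o_\cP(1)$. In particular, $v_m\ge\sigma_0/2$ with probability tending to one uniformly in $P$.

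Put $\beta(u,v)\triangleq\Phi(u/v-\tau_\alpha)$. With $y=u/v$, its partial derivatives are $\Phi'(y-\tau_\alpha)/v$ and $-y\,\Phi'(y-\tau_\alpha)/v$. Both are bounded on the half-plane $v\ge\sigma_0/2$, so $\beta$ is Lipschitz there. Applying Lemma~\ref{lem} given the training set, and then this Lipschitz property, we get
\[
\Ex_m[\varphi_\alpha^{\ST}]=\beta(\sqrt n\,\mu_m,v_m)+o_\cP(1)=\beta(\sqrt n\,\Omega_P^{\ST},\sigma_P)+o_\cP(1).
\]
Taking expectations and using \eqref{eq:average} proves \eqref{eq:stfr}.
\end{proof}

\subsection{RBPT}\label{app:rbpt}

\textbf{Theorem \ref{thm:rbpt}.} \emph{Under Assumptions \ref{as:var} and \ref{as:rate}--\ref{as:lip}, we have $\sigma_P^2=\Var_PU_1$ and the error bound \eqref{eq:finite}. If $n\to\infty$ and $n=o(m^\gamma)$, then \eqref{eq:rbpt} holds.}

\begin{proof}
Fix $P$, and let $T_i$ and $U_i$ be given by \eqref{eq:scores} and \eqref{eq:oracle}.

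\smallskip
\emph{The scores are bounded.} Since $\norm{\hat g}_2\le M$, the nonrandom number $\Ex_P(\norm{g^*(X,Z)}_2-M)_+$ is at most $a_m$, which tends to zero in probability. Hence $\norm{g^*(X,Z)}_2\le M$ almost surely. The same bound holds for $h^\circ(Z)$ and, because $Q^*_{X\mid Z}\ll P_{X\mid Z}$, for $h^*(Z)$. As $\ell$ is Lipschitz, $|T_1|$ and $|U_1|$ are at most $B\triangleq2LM$.

\smallskip
\emph{The scores are close.} Let $e(x,z)\triangleq\norm{\hat g(x,z)-g^*(x,z)}_2$. Adding and subtracting $\int\hat g(x,Z)\,dQ^*_{X\mid Z}(x)$ gives
\[
\norm{\hat h(Z)-h^*(Z)}_2\le2M\,\TV(\hat Q_{X\mid Z},Q^*_{X\mid Z})+\int e(x,Z)\,w(x,Z)\,dP_{X\mid Z}(x).
\]
By the Lipschitz property of $\ell$ and Cauchy--Schwarz,
\begin{equation}\label{eq:delta}
\delta_m\triangleq\Ex_m|T_1-U_1|\le L\big(2Mb_m+\Ex_m[ew]+\Ex_m[e]\big)\le L\big(2Mb_m+(1+R)a_m\big).
\end{equation}

\emph{Applying the lemma.} The terms containing $h^\circ$ cancel in $\Omega_P^{\RB}$, so $\Ex_PU_1=\Omega_P^{\RB}$. Since both scores are bounded by $B$, we have $|\Var_mT_1-\Var_PU_1|\le4B\delta_m=o_\cP(1)$. Assumption~\ref{as:var} therefore forces $\Var_PU_1=\sigma_P^2$.

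Given the training set, the pairs $(T_i,U_i)$ are i.i.d.\ and the law of $U_1$ is unchanged. Lemma~\ref{lem} and \eqref{eq:delta} now yield
\[
\Big|\Ex_m[\varphi_\alpha^{\RB}]-\Phi\Big(\frac{\sqrt n}{\sigma_P}\,\Omega_P^{\RB}-\tau_\alpha\Big)\Big|\le C\min\{1,r_m\}^{1/4}.
\]
Taking expectations gives \eqref{eq:finite}. If $n\to\infty$ and $n=o(m^\gamma)$, then $r_m=o_\cP(1)$ by Assumption~\ref{as:rate} and $\sigma_P\ge\sigma_0$. Hence \eqref{eq:rbpt} follows from \eqref{eq:average}.
\end{proof}

\end{document}
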